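# When Instance-Dependent Label Noise Helps a Constrained Learner

Claude

*Autonomous unpublished manuscript*

**Abstract.** Iacovissi, Derr and Williamson introduced a generalized data processing inequality, which requires that a corruption never lower the Bayes risk of a given model class. They state that it holds for instance-dependent bistochastic label noise whenever the loss and the class are symmetric. That statement is false, and we determine how much of it can be true for the zero-one loss on $\mathbb R^d$. For linear classifiers with at most $d$ classes, and for ReLU networks with fewer than $d$ first-layer units, the inequality forces the noise to be constant almost everywhere. With more classes or units, it holds for all weak, compactly supported perturbations of positive constant noise in the Sobolev space of order $(d+1)/2$. This order cannot be lowered. For binary tanh networks in dimension at least two, size brings no such protection. At every depth and every width from three on, the largest decrease in Bayes risk under a continuous flip rate is exactly half the oscillation of the rate. This is the worst value possible for a symmetric class, and it gives an exact formula for the inflation coefficient.

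**Keywords:** constrained Bayes risk, data processing inequality, instance-dependent label noise, variation norm, o-minimality.

## 1 Introduction

The work of Blackwell [3] and DeGroot [4] shows that randomizing an observation cannot help a decision maker who is free to use any rule. In classification, the same is true of randomly permuting the label, even if the law of the permutation depends on the attribute. At each point, such noise can only reduce the largest conditional label probability.

Iacovissi, Derr and Williamson [9] ask what remains when the rule must come from a model class $\mathcal H$. Their *generalized data processing inequality* (GDPI) for a corruption $\kappa$ reads
$$\mathrm{BR}_{\ell\circ\mathcal H}(\phi)\le \mathrm{BR}_{\ell\circ\mathcal H}(\check\kappa\phi)\qquad\text{for all distributions }\phi .$$
They characterize it by a containment of superprediction sets and derive sufficient conditions. The broadest condition on label noise [9, Proposition 5.2 and Corollary 5.3] asserts that symmetry of $\ell$ and $\mathcal H$ suffices for all instance-dependent random permutations. They also introduce an *inflation coefficient* to quantify the inequality, and leave its computation open.

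Four points refute the assertion (Section 3), but the noise in that example is drastic. One may still hope for the GDPI when the noise is weak and smooth, or when the model class is large. We determine when this hope is justified.

### 1.1 Label Noise and Constrained Model Classes

Xu et al. [19] observed that processing attributes can create information usable by a restricted class. Van Rooyen [16] proves data processing inequalities for constraints that are stable under garbling, such as fairness constraints. A fixed architecture need not have that stability.

The literature on instance-dependent label noise mostly compares clean and noisy *minimizers*. Manwani and Sastry [11] and Ghosh, Manwani and Sastry [7] prove noise tolerance on separable problems, and Menon, van Rooyen and Natarajan [14] prove consistency for rich classes. The GDPI instead compares optimal *values* on all distributions, including badly misspecified ones. We know of no earlier classification of the instance-dependent noise that satisfies it under the zero-one loss. Our tools are credited where they are used.

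### 1.2 Contributions

We assign an *order* $r$ to piecewise linear model classes. It is $K-1$ for $K$-class linear models, the first hidden width for ReLU networks, and the depth for oblique decision trees.

(A) If $r<d$, the GDPI forces label noise to be constant almost everywhere, and we bound the violation from below (Theorem 4.1).

(B) If $r\ge d$, every perturbation of positive constant bistochastic noise that is small in a variation norm satisfies the GDPI. For ReLU networks with $r\ge 3d$, the permitted size is independent of the architecture (Theorem 5.1).

(C) The exact Sobolev smoothness that guarantees (B) is $(d+1)/2$ (Theorem 5.3).

(D) For binary linear models and tanh networks we compute the largest violation and the inflation coefficient exactly (Theorem 6.1).

(E) Consequently, a single smooth noise helps no ReLU network with $r\ge3d$, yet helps tanh networks of every size by the same amount (Corollary 6.3).

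A running example with linear classifiers illustrates the statements.

## 2 Learning Problems with Label Corruption

Let $\mathcal X=\mathbb R^d$ and $\mathcal Y=\{1,\dots,K\}$ with $K\ge2$. A model class $\mathcal H$ is a set of Borel maps $\mathcal X\to\mathcal Y$. We use the zero-one loss throughout, so
$$\mathrm{BR}_{\mathcal H}(\phi)=\inf_{h\in\mathcal H}\phi\big(h(X)\ne Y\big).$$
Distributions are countably additive. The definitions in [9] also admit finitely additive ones, which we discuss in Remark 5.2.

**Definition 2.1 (Label Corruption).** A *label corruption* is a Borel family $\lambda=(\lambda_x)_{x\in\mathcal X}$ of stochastic $K\times K$ matrices. We write $\check\lambda\phi$ for the law of $(X,\tilde Y)$, where $(X,Y)\sim\phi$ and $\tilde Y\sim\lambda_X(Y,\cdot)$. The corruption is *bistochastic* if every $\lambda_x$ is doubly stochastic.

**Definition 2.2 (Gain and Inflation Coefficient).** Set
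$$\Gamma_{\mathcal H}(\lambda)=\sup_\phi\big[\mathrm{BR}_{\mathcal H}(\phi)-\mathrm{BR}_{\mathcal H}(\check\lambda\phi)\big],\qquad
\alpha_{\mathcal H}(\lambda)=\inf_{\phi:\ \mathrm{BR}_{\mathcal H}(\phi)>0}\frac{\mathrm{BR}_{\mathcal H}(\check\lambda\phi)}{\mathrm{BR}_{\mathcal H}(\phi)}.$$
We call $\lambda$ *harmless* if the GDPI holds, that is, if $\Gamma_{\mathcal H}(\lambda)\le0$.

The coefficient $\alpha$ is the one introduced in [9]. It never exceeds one, since otherwise iterating the corruption would make a bounded risk grow geometrically. It is therefore informative only when the GDPI fails.

### 2.1 Wedges and Polyhedral Classes

A *half-space* is a set $\{\ell\ge0\}$ with $\ell$ affine and possibly constant. An *$r$-wedge* is an intersection of $r$ half-spaces. The *weight* of a finite linear combination is the sum of the absolute values of its coefficients.

**Definition 2.3 (Wedge Variation).** Let $\|f\|_{(r)}$ be the infimum of all $C$ such that $f$ is a uniform limit of linear combinations of indicators of $r$-wedges, each of weight at most $C$.

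For $r=1$ this is a version of Barron's variation with respect to half-spaces [2]. The next fact belongs to the theory of Varchenko and Gelfand [17].

**Lemma 2.4 (Reduction of Wedges).** *The indicator of any Boolean combination of $M$ half-spaces in $\mathbb R^n$ is a linear combination of indicators of $n$-wedges, with weight bounded in terms of $M$ and $n$.*

*Proof.* The indicator is a multilinear polynomial in the functions $\chi_i=\mathbf 1[\ell_i\ge0]$, with bounded coefficients. Any $n+1$ of the $\ell_i$ satisfy a relation $\sum c_i\ell_i\equiv c$ with some $c_i\ne0$. After a change of sign, either $c>0$, or $c=0$ and some $c_i>0$. In both cases
$$\prod_{c_i>0}(1-\chi_i)\prod_{c_i\le0}\chi_i=0 .$$
This expresses the product of these $n+1$ indicators through shorter products. Repeat until every monomial has degree at most $n$. ∎

**Definition 2.5 (Polyhedral Class).** A model class is *polyhedral of order* $r\ge1$ if:

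- (P1) it is closed under permutations of the labels;
- (P2) every $r$-wedge equals $h^{-1}(1)$ for some $h\in\mathcal H$;
- (P3) $N:=\sup_{h,y}\|\mathbf 1[h=y]\|_{(r)}<\infty$.

Linear models and fully connected networks, all with biases, predict the label of largest score. Ties are broken by a priority order that is part of the model.

**Proposition 2.6 (Orders of Standard Classes).** *Linear models have order $K-1$. ReLU networks of any fixed architecture with $r$ units in the first hidden layer have order $r$. Decision trees of depth at most $r$ with half-space tests have order $r$.*

*Proof.* Property (P1) is clear. Let $Q=\{\ell_1,\dots,\ell_r\ge0\}$. For (P2), a linear model uses the scores $(0,-\ell_1,\dots,-\ell_r)$, and a network uses $(-\sum_i\operatorname{relu}(-\ell_i),0,\dots,0)$. Both give priority to label 1. A tree tests the $\ell_i$ in turn.

The cells of linear models and the leaves of trees are intersections of at most $r$ half-spaces or complements of half-spaces, which gives (P3). A network factors through an affine map into $\mathbb R^r$. There its cells are Boolean combinations of boundedly many half-spaces, so Lemma 2.4 applies with $n=r$. ∎

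**Remark 2.7 (Ties).** Add to the output biases $\varepsilon$ times a vector with distinct entries ordered by priority. As $\varepsilon\downarrow0$, the classifier converges pointwise to the original one. For a given distribution and all but countably many $\varepsilon$, ties have probability zero, and then the risk is continuous at that parameter. Hence the Bayes risk of linear models and networks does not depend on the tie-breaking rule. It can also be computed over any dense set of parameters.

## 3 A Counterexample to the GDPI for Bistochastic Label Corruption

> **Running Example 3.1 (Symmetry Is Not Enough).** Take the distribution used in [9]: $X$ is uniform on $\{\pm1\}^2$ and $Y=X_1X_2$. Its Bayes risk for linear classifiers is $1/4$. Flip the label exactly when $x_1<0$. The new label is $X_2$, and the Bayes risk drops to zero.
>
> The loss is symmetric, the class is permutation invariant and the corruption is bistochastic. This contradicts Proposition 5.2 and Corollary 5.3 of [9]. The proof there writes the corrupted loss as a mixture whose weights depend on $x$. Such a mixture need not lie in the convex hull of the attainable losses.

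Some instance-dependent noise is nevertheless harmless.

> **Running Example 3.2 (Harmless Noise on the Line).** Let $d=1$, with labels $\pm1$. Flip with probability $1/4$ when $x\ge0$ and with probability $1/2$ otherwise. Then $\mathbb E[\tilde Yh(X)]=\mathbb E[Ym(X)h(X)]$, where $m=\frac12\mathbf 1[x\ge0]$. Put $h_0=2\cdot\mathbf 1[x\ge0]-1$.
>
> Up to sign, a threshold classifier $h$ either equals $-1$ on $x<0$ or equals $1$ on $x\ge0$. In these two cases, respectively,
> $$mh=\tfrac12h-\tfrac14h_0+\tfrac14,\qquad mh=\tfrac14h_0+\tfrac14 .$$
> Both are mixtures of threshold and constant classifiers, so the noise is harmless.

The first identity uses a second classifier to cancel the jump of the noise. In the plane, the boundary of $h$ can cross the boundary of the noise, and the next section shows that no cancellation is then possible.

## 4 Necessary Conditions for the GDPI

Write $\operatorname{osc}F=\operatorname{ess\,sup}F-\operatorname{ess\,inf}F$, with respect to Lebesgue measure.

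**Theorem 4.1 (Order Below the Dimension).** *Let $\mathcal H$ be polyhedral of order $r<d$. Every harmless label corruption is bistochastic. Every bistochastic $\lambda$ satisfies*
$$\Gamma_{\mathcal H}(\lambda)\ \ge\ \frac{K}{2^{r+1}(K-1)^2}\,\max_{a,b}\ \operatorname{osc}\lambda_\cdot(a,b).$$
*In particular, a continuous label corruption is harmless if and only if it is a constant doubly stochastic matrix.*

The proof uses a distribution on which each half-space reads only one of $r+1$ random signs. An $r$-wedge then misses their parity, as in the order arguments of Minsky and Papert [15].

**Lemma 4.2 (Hidden Parity).** *Let $\delta\in(0,1]$ and $\gamma>0$. There are independent uniform signs $S,S_1,\dots,S_r$ and a bounded random vector $(T,U)\in\mathbb R\times\mathbb R^r$ such that $|T-S|\le\delta$, $\operatorname{sign}U_i=S_i$, and*
$$\big|\mathbb E[SS_1\cdots S_r\,\mathbf 1_Q(T,U)]\big|\le\gamma\qquad\text{for every $r$-wedge }Q\subseteq\mathbb R^{1+r}.$$

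*Proof.* Let $\zeta$ be uniform on $[-1,1]$ and let each $\xi_i$ be uniform on $[0,L]$. Take these variables and the signs to be independent. Set $T=S+\delta\zeta$ and $U_i=S_ie^{-\xi_i}$. Fix $\beta\in(0,1/4]$ and put $R=(r+2)/\beta$.

Consider $\ell=c+c_0t+\sum c_iu_i$, and let $M=|c|+|c_0|$. We exclude two events, both determined by $(\zeta,\xi)$.

1. For one of $\sigma=\pm1$, we have $|c+c_0(\sigma+\delta\zeta)|<\beta M$. This is impossible if $|c_0|\le M/4$. Otherwise it has probability at most $8\beta/\delta$.
2. Two nonzero numbers among $M,|c_1|e^{-\xi_1},\dots,|c_r|e^{-\xi_r}$ have ratio in $[1/R,R]$. This has probability at most $r(r+1)(\log R)/L$.

Fix $(\zeta,\xi)$ outside these events, and suppose $\ell\not\equiv0$. If $M$ is the largest of the numbers in item 2, then
$$\Big|\sum c_iU_i\Big|\le rM/R<\beta M\le|c+c_0T|,$$
so the sign of $\ell$ depends only on $S$. If $|c_i|e^{-\xi_i}$ is the largest, the other terms sum to at most $(r+1)/R$ times it in absolute value, because $|c+c_0T|\le2M$. The sign then depends only on $S_i$.

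Apply this to the $r$ half-spaces defining $Q$. Outside their exceptional events, $\mathbf 1_Q$ depends on at most $r$ of the $r+1$ signs, so its conditional correlation with their product is zero. Choosing $\beta$ small and then $L$ large makes the exceptional probability at most $\gamma$, uniformly in $Q$. ∎

Next we place the two values of $S$ where the noise is largest and smallest.

**Lemma 4.3 (Placement).** *Let $r<d$, let $F:\mathbb R^d\to\mathbb R$ be bounded and Borel, and let $\gamma>0$. Put $F_{+1}=\operatorname{ess\,sup}F$ and $F_{-1}=\operatorname{ess\,inf}F$. There is $\delta\in(0,1]$ with the following property. For every random sign $S$ and bounded random $(T,U)\in\mathbb R^{1+r}$ with $|T-S|\le\delta$, some injective affine map $A:\mathbb R^{1+r}\to\mathbb R^d$ satisfies*
$$\mathbb E\,|F(A(T,U))-F_S|\le\gamma .$$

*Proof.* Choose distinct Lebesgue points $x_{\pm1}$ of $F$ with $|F(x_{\pm1})-F_{\pm1}|\le\gamma/2$. Let $v=(x_{+1}-x_{-1})/2$. Since $r<d$, there is a linear injection $B:\mathbb R^r\to v^\perp$, which we scale so that $|BU|\le\delta$. Put
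$$A_z(t,u)=z+\tfrac12(x_{+1}+x_{-1})+tv+Bu .$$
Draw $z$ uniformly from the ball of radius $\delta$. Given $(S,T,U)$, the mean of $|F(A_z(T,U))-F(x_S)|$ is at most $(|v|+2)^d$ times the average of $|F-F(x_S)|$ over the ball of radius $(|v|+2)\delta$ about $x_S$. This is at most $\gamma/2$ for small $\delta$. Hence some $z$ works. ∎

We turn a hidden sign into a learning problem as follows. Given a label $a$ and a random pair $(X,\Psi)$ with $\Psi$ a uniform sign, draw $Y$ according to
$$\mathbb P(Y=y\mid X,\Psi)=\frac1K+\frac{\Psi}{K-1}\Big(\mathbf 1[y=a]-\frac1K\Big).\tag{4.1}$$
For every classifier $h$ and every bistochastic $\lambda$,
$$\mathbb P(h(X)=Y)=\frac1K+\frac{\mathbb E\big[\Psi\,\mathbf 1[h(X)=a]\big]}{K-1},\tag{4.2}$$
$$\mathbb P(\tilde Y=b\mid X,\Psi)=\frac1K+\frac{\Psi}{K-1}\Big(\lambda_X(a,b)-\frac1K\Big).\tag{4.3}$$

*Proof of Theorem 4.1.* By (P1) and (P2), the class contains the constant classifiers. If $\lambda_x$ is not doubly stochastic, some column $b$ has sum greater than one. Take $X=x$ and a uniform label. The clean accuracy is $1/K$, while the constant classifier $b$ does better after corruption.

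Now let $\lambda$ be bistochastic. Fix $a,b$ and $\gamma>0$, and put $F=\lambda_\cdot(a,b)-1/K$. Take $\delta$ from Lemma 4.3, then $(T,U)$ from Lemma 4.2, and then $A$ from Lemma 4.3. Use (4.1) with $X=A(T,U)$ and $\Psi=SS_1\cdots S_r$. Affine preimages of $r$-wedges are $r$-wedges. By (4.2) and (P3), every model therefore has clean accuracy at most $1/K+N\gamma$.

Since $A$ has an affine left inverse, there is an $r$-wedge $Q$ with $A^{-1}(Q)=\{u_1,\dots,u_r\ge0\}$. Take $h\in\mathcal H$ with $h^{-1}(b)=Q$, and permute the other labels uniformly at random. By (4.3), the average corrupted accuracy is
$$\frac1K+\frac{\mathbb E\big[\Psi F(X)(K\mathbf 1_Q(X)-1)\big]}{(K-1)^2}.$$
Replacing $F(X)$ by $F_S$ changes this by at most $\gamma$. Moreover,
$$\mathbb E[\Psi F_S]=0,\qquad \mathbb E[\Psi F_S\mathbf 1_Q(X)]=2^{-r}\,\mathbb E[SF_S]=2^{-r-1}\operatorname{osc}F .$$
Letting $\gamma\to0$ proves the bound.

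Finally, a constant doubly stochastic matrix is a mixture of permutations by Birkhoff's theorem. It is harmless by (P1). ∎

## 5 Sufficient Conditions and Their Sharpness

In this section $\Lambda$ is a doubly stochastic matrix with smallest entry $\mu>0$. A *perturbation* is a bounded Borel map $D:\mathbb R^d\to\mathbb R^{K\times K}$ whose rows and columns sum to zero. A norm of $D$ means the largest norm of its entries.

### 5.1 Perturbations of Small Variation

**Theorem 5.1 (Order at Least the Dimension).** *Let $\mathcal H$ be polyhedral of order $r\ge d$. There is $c>0$, depending only on $\mathcal H$, such that $\Lambda+D$ is a harmless label corruption whenever $\|D\|_{(d)}<c\mu$. For ReLU networks with $r\ge3d$, the constant can be chosen to depend only on $d$ and $K$.*

*Proof.* Write $e_y$ for the coordinate vectors of $\mathbb R^K$ and $\bar e$ for their average. Let $\mathcal C$ be the set of bounded Borel maps $q:\mathbb R^d\to\mathbb R^K$ such that
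$$\int q_y(x)\,d\phi(x,y)\le1-\frac1K-\mathrm{BR}_{\mathcal H}(\phi)\qquad\text{for all }\phi .$$
This set is convex and closed under bounded pointwise limits of sequences. It contains $e_{h(\cdot)}-\bar e$ for every $h\in\mathcal H$, and by (P1) it contains $0$. Let $\mathcal V$ be the set of scalar functions $f$ with
$$\pm f\cdot(e_a-\bar e)\in K\mathcal C\qquad\text{for all labels }a .$$
Then $\mathcal V$ is convex, symmetric and closed under the same limits.

*Step 1: cells belong to $\mathcal V$.* Let $E=h^{-1}(j)$ with $h\in\mathcal H$, and fix $a$. After permuting labels we may assume $j=a$. Averaging over the permutations that fix $a$ gives
$$\frac{K\mathbf 1_E-1}{K-1}(e_a-\bar e)\in\mathcal C .$$
Mixing in the constant classifier $a$ with weight $1/K$ gives $\mathbf 1_E(e_a-\bar e)\in\mathcal C$. The negative of this function is the sum of the corresponding functions for the other $K-1$ labels. Hence $\mathbf 1_E\in\mathcal V$. By (P2), $\mathcal V$ contains the indicator of every $d$-wedge.

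*Step 2: cells can be cut by wedges.* By (P3) and Lemma 2.4, there is $B\ge1$ such that
$$\mathbf 1_Q\,\mathbf 1[h=j]\in B\mathcal V\qquad\text{for all $d$-wedges $Q$, models $h$ and labels $j$.}\tag{5.1}$$

*Step 3: absorbing the perturbation.* Put $c=1/(K^2B)$ and $\lambda=\Lambda+D$. Its entries are nonnegative because $\sup|D|\le\|D\|_{(d)}<\mu$. Fix $h\in\mathcal H$. Since the columns of $D$ sum to zero,
$$\lambda_x(\cdot,h(x))-\bar e=\big[\Lambda(\cdot,h(x))-\bar e\big]+\sum_{y,j}D_x(y,j)\,\mathbf 1[h(x)=j]\,(e_y-\bar e).$$
The matrix $\Lambda$ is a mixture of the uniform matrix, with weight $K\mu$, and of permutation matrices. So the bracket lies in $(1-K\mu)\mathcal C$. By (5.1), each function $D(y,j)\mathbf 1[h=j]$ lies in $Bc\mu\mathcal V$. The sum therefore lies in $K^3Bc\mu\,\mathcal C=K\mu\,\mathcal C$.

The left side thus belongs to $\mathcal C$. This says that the corrupted accuracy of $h$ is at most $1-\mathrm{BR}_{\mathcal H}(\phi)$, which proves the first assertion.

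*Step 4: independence of the architecture.* Consider ReLU networks with $r\ge3d$. Let $z(x)\in\mathbb R^n$ be the preactivation of the layer following the first hidden layer. If there is only one hidden layer, this is the score vector. Put $v=(1,\dots,n)$. Call a network *regular* if there is a label $j_0$ such that, for every $z\in\mathbb R^n$, the remaining layers assign $j_0$ to $z+Mv$ for all large $M$.

Regular networks are dense. Along such a ray, each later preactivation is eventually affine in $M$, with a slope that does not depend on $z$. If some slope in a layer is positive, a small change of the next weight matrix makes the next slopes nonzero and distinct. Proceed layer by layer. Either the scores end with distinct slopes, or all slopes in some hidden layer are negative and the scores are eventually independent of $z$ and $M$. Both outcomes give a regular network. By Remark 2.7, it suffices to prove (5.1) for regular networks, with $B$ depending only on $d$.

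Select $3d$ first-layer units of a regular network $h$. Their activation patterns partition $\mathbb R^d$ into at most $2^{3d}$ sets $P$. On each $P$, their contribution to $z$ is affine in $x$. It can therefore be supplied by the $2d$ units $\operatorname{relu}(\pm x_i)$ and a change of bias. This gives a network $h_P$ that agrees with $h$ on $P$ and has $d$ unused units.

By Lemma 2.4, $\mathbf 1_Q\mathbf 1_P$ is a combination of indicators of $d$-wedges $Q'$, of weight at most some $C_d$. For $Q'=\{\ell_1,\dots,\ell_d\ge0\}$, use the unused units to add $Mv\sum_i\operatorname{relu}(-\ell_i)$ to $z$. As $M\to\infty$, the classifier converges pointwise to the map $h'$ that equals $h_P$ on $Q'$ and $j_0$ elsewhere. Step 1 and closedness give $\mathbf 1[h'=j]\in\mathcal V$. Hence
$$\mathbf 1_{Q'}\mathbf 1[h_P=j]=\mathbf 1[h'=j]-\mathbf 1[j=j_0](1-\mathbf 1_{Q'})\in3\mathcal V .$$
Summing over $Q'$ and $P$ proves (5.1) with $B=3\cdot2^{3d}C_d$. ∎

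**Remark 5.2 (Finitely Additive Distributions).** Steps 1–3 use only uniform limits. The first assertion therefore also holds for the finitely additive GDPI of [9]. We claim the architecture-independent constant only for countably additive distributions.

For the finitely additive GDPI, finite wedge variation is also necessary. Suppose $\lambda=\Lambda+D$ satisfies that inequality, and apply the set containment of [9, Corollary 4.3] to the constant classifier $b$. For each $\varepsilon>0$ it gives a finite mixture $q$ of the maps $e_{h(\cdot)}$ with $q_y(x)\ge\lambda_x(y,b)-\varepsilon$ for all $x,y$. Both vectors sum to one, so their entries differ by at most $K\varepsilon$. Now (P3) and Lemma 2.4 give $\|D\|_{(d)}<\infty$.

Thus, for $r\ge d$, the corruption $\Lambda+tD$ satisfies the finitely additive GDPI for some $t>0$ if and only if $\|D\|_{(d)}<\infty$. This condition does not depend on the class.

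### 5.2 The Smoothness Threshold

Let $W^s$ denote the $L^2$ Sobolev space of order $s\ge0$ on $\mathbb R^d$.

**Theorem 5.3 (Sharp Smoothness).** *Let $\mathcal H$ be polyhedral of order $r\ge d$. Consider continuous perturbations $D$ supported in $[-1,1]^d$.*

1. *If $s\ge(d+1)/2$, then $\Lambda+D$ is a harmless label corruption whenever $\|D\|_{W^s}$ is sufficiently small.*
2. *If $s<(d+1)/2$, there are $C^\infty$ perturbations of arbitrarily small $W^s$ norm for which $\Lambda+D$ is a label corruption that is not harmless.*

*Proof.* Part 1 follows from Theorem 5.1 and the bound $\|D\|_{(d)}\le C_d\|D\|_{W^{(d+1)/2}}$ of Lemma B.1.

For part 2 we use the random colouring of a matching from discrepancy theory [13]. Let $m$ be even and $G=\{0,1/m,\dots,(m-1)/m\}^d$. Pair consecutive points along the first axis. Give each pair opposite random signs $\sigma$, independently between pairs.

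A convex set splits at most two pairs on each grid line in that direction. For every $r$-wedge $Q$, the sum $\sum_{p\in Q\cap G}\sigma(p)$ is therefore a sum of at most $2m^{d-1}$ independent signs. By Sauer's lemma, the number of sets $Q\cap G$ is polynomial in $m$. Hoeffding's inequality and a union bound give a choice of $\sigma$ with
$$\Big|\sum_{p\in Q\cap G}\sigma(p)\Big|\le Cm^{(d-1)/2}\sqrt{\log m}\qquad\text{for all $r$-wedges }Q .$$
Use (4.1) with $X$ uniform on $G$, $\Psi=\sigma(X)$ and $a=1$. By (4.2), the clean accuracy is at most $1/K+CNm^{-(d+1)/2}\sqrt{\log m}$.

Fix $s<s'<(d+1)/2$. Let $\psi$ be smooth, supported in the open ball of radius $1/2$, with $\psi(0)=1$. Put
$$f(x)=m^{-s'}\sum_{p\in G}\sigma(p)\,\psi(m(x-p)),\qquad D=f\cdot(e_1-e_2)(e_1-e_2)^\top .$$
The supports are disjoint, so $\|f\|_{W^k}=O(m^{k-s'})$ for every integer $k\ge0$. By interpolation, $\|f\|_{W^s}=O(m^{s-s'})\to0$. Also $\sup|f|\to0$, so $\Lambda+D$ is bistochastic for large $m$.

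By (4.3), the constant classifier 1 has corrupted accuracy $1/K+m^{-s'}/(K-1)$. For large $m$ this exceeds the clean accuracy. ∎

> **Running Example 5.1 (A Third Class Changes the Answer).** In the plane, no nonconstant continuous label noise is harmless for binary linear classifiers. For three-class linear classifiers, every sufficiently weak $W^{3/2}$ perturbation of $\Lambda$ supported in the square is harmless. In $\mathbb R^3$, three classes again tolerate no nonconstant continuous noise.

## 6 An Exact Formula for the Inflation Coefficient

Let the labels be $\pm1$, and let $\lambda^\eta$ flip the label with probability $\eta(x)$. A *tanh class* consists of the signs of the fully connected tanh networks of a fixed architecture, with a scalar affine output and ties broken either way. We require at least three units in each hidden layer. Depth and widths are otherwise arbitrary.

Theorem 5.1 might suggest that every sufficiently large network tolerates some instance-dependent noise. Tanh classes behave in the opposite way.

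**Theorem 6.1 (Exact Gain and Inflation).** *Let $d\ge2$, and let $\mathcal H$ be the binary linear class or any tanh class. Let $\eta:\mathbb R^d\to[0,1]$ be Borel, and put $\omega=\sup\eta-\inf\eta$. Then*
$$\tfrac12\operatorname{osc}\eta\le\Gamma_{\mathcal H}(\lambda^\eta)\le\tfrac12\omega,\qquad 1-\omega\le\alpha_{\mathcal H}(\lambda^\eta)\le1-\operatorname{osc}\eta .$$
*In particular, for continuous $\eta$,*
$$\Gamma_{\mathcal H}(\lambda^\eta)=\frac\omega2,\qquad\alpha_{\mathcal H}(\lambda^\eta)=1-\omega .$$
*The bounds $\Gamma\le\omega/2$ and $\alpha\ge1-\omega$ hold for every class closed under negation.*

The main step is to find a network whose decision boundary no other network can follow on one arc while abandoning it on another.

**Proposition 6.2 (Hidden Parity for Tanh Networks, Proof in Appendix A).** *Let $\mathcal H$ be a tanh class on $\mathbb R^2$, let $\delta\in(0,1]$ and let $\gamma>0$. There are independent uniform signs $S,V$, a bounded random vector $(T,U)$ with $|T-S|\le\delta$, and $h_0\in\mathcal H$ such that*
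$$h_0(T,U)=V,\qquad \sup_{h\in\mathcal H}\big|\mathbb E[SV\,h(T,U)]\big|\le\gamma .$$

For the linear class, the same statement follows from Lemma 4.2 with $r=1$.

*Proof of Theorem 6.1.* If $h$ has clean risk $R$, its corrupted risk is at least
$$(1-\sup\eta)R+(\inf\eta)(1-R).$$
Both $R$ and $1-R$ are clean risks of models, namely of $h$ and $-h$. Thus $\mathrm{BR}_{\mathcal H}(\check\lambda^\eta\phi)\ge(1-\omega)\mathrm{BR}_{\mathcal H}(\phi)$. Since $\mathrm{BR}_{\mathcal H}(\phi)\le1/2$, the two general bounds follow. This argument also covers finitely additive $\phi$.

For the other bounds, combine Proposition 6.2 with Lemma 4.3 for $F=\eta$ and $r=1$. Let $\phi$ be the law of $X=A(T,U)$ and $Y=-SV$. Composing a model with $A$ gives a model of the same architecture on $\mathbb R^2$. Hence $\mathrm{BR}_{\mathcal H}(\phi)\ge(1-\gamma)/2$.

Composing $h_0$ with an affine left inverse of $A$ gives a model that predicts $V$. After corruption, it errs with probability $1-\eta(X)$ when $S=1$ and with probability $\eta(X)$ when $S=-1$. Its risk is at most $(1-\operatorname{osc}\eta)/2+\gamma$. Let $\gamma\to0$. ∎

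**Corollary 6.3 (One Noise Separates the Activations).** *Let $d\ge2$ and $\eta_0\in(0,1/2)$. Let $\psi\not\equiv0$ be smooth and supported in $[-1,1]^d$. For all sufficiently small $t>0$, the flip rate $\eta_0+t\psi$ is harmless for every binary ReLU architecture with at least $3d$ first-layer units. For every tanh class, its gain is $\frac t2\operatorname{osc}\psi>0$.*

*Proof.* Combine Theorem 5.1, Lemma B.1 and Theorem 6.1. ∎

> **Running Example 6.1 (Adding a Coordinate).** Apply the noise of Running Example 3.2 in the plane, with the rate depending only on $x_1$. Here $\omega=\operatorname{osc}\eta=1/4$. The noise was harmless on the line, but it now has gain exactly $1/8$ and inflation coefficient exactly $3/4$. Replacing the linear class by any tanh class changes neither number.

## 7 Conclusions

Table 1 summarizes how far the GDPI extends from constant to instance-dependent label noise.

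| Model class on $\mathbb R^d$ | Nonconstant continuous harmless noise exists exactly when | Reference |
|---|---|---|
| Linear, $K$ classes | $K>d$ | Theorems 4.1, 5.3 |
| ReLU, first hidden width $r$, any depth | $r\ge d$ | Theorems 4.1, 5.3 |
| Oblique trees of depth $r$ | $r\ge d$ | Theorems 4.1, 5.3 |
| Binary tanh, $d\ge2$, widths at least 3 | never | Theorem 6.1 |

*Table 1. Model classes that tolerate instance-dependent label noise.*

- *Testing symmetry with label noise.* The authors of [9] propose reading a violation of the GDPI as evidence that the effective model class has lost a symmetry. For instance-dependent noise, this inference is invalid in general. Theorem 5.1 supplies a family of noises for which the nominal class does satisfy the inequality, so that a violation is informative.
- *The role of model size.* The positive result rests on cutting a classifier by a wedge while staying in a bounded multiple of the symmetric convex hull of the class. A wide ReLU network can free the units needed for this. A larger tanh network instead brings new decision boundaries that its own class cannot cut.
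- *What remains open.* Our results concern the zero-one loss and worst-case distributions, which may depend on the architecture. We do not know the best constant in Theorem 4.1 beyond the case $K=2$, $r=1$. Nor do we know whether the constant in Theorem 5.1 is independent of the architecture for $d\le r<3d$.

## Appendix A. Proof of Proposition 6.2

Write $(t,u)$ for the input. A hidden unit $v$ has preactivation $z_v$ and activation $\tau_v=\tanh z_v$. Let $n$ be the total number of hidden units. The output is
$$f_\theta=c+\sum_{v\text{ last}}a_v\tau_v ,$$
where the sum runs over the last hidden layer. Restricting $(c,a)$ to the unit sphere loses no classifier. The parameter space $\Theta$ is then a Euclidean space times a sphere. Let $p=\dim\Theta$.

We use two published results.

**Ax's theorem** [1, Theorem 3]. If analytic germs $y_1,\dots,y_n$ in one variable are linearly independent over $\mathbb Q$ modulo constants, then $\mathbb C(y_1,\dots,y_n,e^{y_1},\dots,e^{y_n})$ has transcendence degree at least $n+1$ over $\mathbb C$.

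**O-minimality.** The real field with exponentiation is o-minimal [18], and $f_\theta(t,u)$ is definable in it. The use of this fact for sigmoidal networks goes back to Macintyre and Sontag [10]. We need the following consequences [5, Chapters 3–4].

- (O1) The members of a definable family of subsets of $\mathbb R$ are unions of boundedly many points and intervals.
- (O2) Definable maps do not increase dimension, and those with finite fibres preserve it. For a definable map on a nonempty set $R$, the points with infinite fibre form a definable set of dimension less than $\dim R$.
- (O3) If $R$ is definable and nonempty, then $\dim(\overline R\setminus R)<\dim R$. A definable subset of $\mathbb R^p$ of dimension less than $p$ is nowhere dense.

### A.1 Motion of a Boundary Arc

Fefferman [6] identified generic tanh networks from their output functions, and Grohs and Trödler [8] prove that the realization map has full rank at regular parameters. We need a full-rank statement for an arc of the zero set.

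**Lemma A.1.** *There are a connected coordinate neighbourhood $O\subset\Theta$ of a point $\theta_1$, an open interval $I$, and a function $g_\theta(t)$, analytic on $O\times I$ and definable for each $\theta$, such that:*

1. *$f_\theta=0$ and $\partial_uf_\theta\ne0$ on the graph of $g_\theta$;*
2. *the $p$ partial derivatives of $g_\theta$ with respect to $\theta$ at $\theta_1$ are linearly independent functions on $I$.*

*Proof.* Choose the hidden parameters so that:

- all weights are nonzero;
- the map $(t,u)\mapsto(\tau_v)_{v\text{ last}}$ has rank two somewhere;
- no nontrivial rational combination $Z_q=\sum q_vz_v$ is constant on $\mathbb R^2$.

Each of these countably many conditions fails only within the zero set of a nontrivial analytic function of the parameters. For the rank condition, consider a network that passes the two coordinates through separate chains of units. For $Z_q$, take a deepest unit with $q_v\ne0$ and vary its weight on a nonconstant input. This changes no other term of $Z_q$.

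Choose a point $x_0$ at which the rank is two and every $\nabla Z_q$ is nonzero. The map $a\mapsto\nabla(\sum a_v\tau_v)(x_0)$ is onto $\mathbb R^2$. We can therefore choose $a$, with all entries nonzero, so that this gradient has nonzero $u$-component and is parallel to no $\nabla Z_q(x_0)$. Choose $c$ so that the output vanishes at $x_0$, and normalize. This defines $\theta_1$.

The implicit function theorem gives $O$, $I$ and $g_\theta$. Each graph is the zero set of $f_\theta$ inside a box, so it is definable. No $Z_q$ is constant on the graph of $g_{\theta_1}$.

Restrict $t$, $u$ and the $\tau_v$ to that graph. The field they generate contains every $z_v$ and every $e^{2z_v}=(1+\tau_v)/(1-\tau_v)$. By Ax's theorem, these $n+2$ functions have transcendence degree at least $n+1$. Their polynomial relations therefore form a prime ideal of height at most one. It contains the irreducible polynomial $f=c+\sum a_v\tau_v$, so it is generated by $f$.

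Let $\dot\theta$ be a tangent vector at $\theta_1$ for which $\dot g\equiv0$. Then $\dot f$ vanishes on the graph. The chain rule expresses it as a polynomial in $(t,u,\tau)$:
$$\dot f=\dot c+\sum_{v\text{ last}}\big[\dot a_v\tau_v+a_v(1-\tau_v^2)M_v\big].$$
Here $M_v=\dot b_v+\dot w_v\cdot(t,u)$ in the first layer, where $b$ and $w$ denote biases and weights. In later layers,
$$M_v=\dot b_v+\sum_{v'}\big[\dot w_{vv'}\tau_{v'}+w_{vv'}(1-\tau_{v'}^2)M_{v'}\big],\tag{A.1}$$
with $v'$ ranging over the preceding layer. Thus $M_v$ involves only variables that precede the layer of $v$.

Since $f$ divides $\dot f$, we have $\dot f=f\cdot(k_0+\sum_{v\text{ last}}k_v\tau_v)$, where the coefficients $k$ involve no last-layer variable. Comparing mixed quadratic terms gives $k_v/a_v=-k_{v'}/a_{v'}$ whenever $v\ne v'$. With at least three units, this forces every $k_v$ to vanish.

It follows that $M_v=0$ in the last layer and that $(\dot c,\dot a)=k_0(c,a)$. The latter vector is tangent to the sphere, so it is zero. If $M_v=0$, the quadratic terms of (A.1) give $M_{v'}=0$, and the remaining terms give $\dot w_{vv'}=\dot b_v=0$. Descending to the first layer yields $\dot\theta=0$. ∎

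### A.2 Networks That Approach the Arc

Proposition 6.2 is uniform over all networks. We must therefore rule out networks that follow the arc ever more closely as their weights diverge.

**Lemma A.2.** *There is $\theta_0\in O$ such that $g=g_{\theta_0}$ has the following properties.*

1. *The set $\mathcal F$ of parameters for which $f_\theta$ vanishes on the graph of $g$, but not on all of $\mathbb R^2$, is finite.*
2. *Let $J\subseteq I$ be an open interval, let $\theta^{(k)}\in\Theta$ and let $\varepsilon_k\to0$. Suppose that for every $t\in J$, the function $f_{\theta^{(k)}}(t,\cdot)$ is not identically zero and has a zero within $\varepsilon_k$ of $g(t)$. Then a subsequence of $\theta^{(k)}$ converges to a point of $\mathcal F$.*

*Proof.* Identify the Euclidean factor of $\Theta$ with an open ball through the semialgebraic homeomorphism $\vartheta\mapsto\vartheta/(1+|\vartheta|)$. Then $\Theta$ is bounded.

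Fix an open interval $J\subseteq I$ with rational endpoints. By analyticity, the derivatives in Lemma A.1 are linearly independent on $J$. There are therefore $t_1,\dots,t_p\in J$ such that
$$\Phi_J(\theta)=(g_\theta(t_1),\dots,g_\theta(t_p))$$
has nonzero Jacobian at $\theta_1$, and hence on a dense open subset of $O$. Define
$$R_J=\big\{(\theta,y)\in\Theta\times\mathbb R^p:\ f_\theta(t_i,y_i)=0\text{ and }f_\theta(t_i,\cdot)\not\equiv0\text{ for all }i\big\}.$$
By (O1) and analyticity, its fibres over $\theta$ are finite. So $\dim R_J\le p$.

Call $y$ *bad* if its fibre in $R_J$ is infinite, or if it is the projection of a point of $\overline{R_J}\setminus R_J$. By (O2) and (O3), the bad set has dimension less than $p$. Its preimage under $\Phi_J$ is nowhere dense. By Baire's theorem, there is $\theta_0\in O$ such that $\Phi_J(\theta_0)$ is not bad for any rational $J$. Let $\mathcal F_J$ be the finite fibre of $R_J$ over $\Phi_J(\theta_0)$.

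By (O1) and analyticity, there is $m_0$ such that any $f_\theta\not\equiv0$ vanishes on at most $m_0$ vertical lines. Take $m_0+1$ disjoint rational intervals. Every point of $\mathcal F$ lies in $\mathcal F_J$ for one of them. This proves part 1.

For part 2, shrink $J$ to a rational interval. The hypothesis gives points $(\theta^{(k)},y^{(k)})\in R_J$ with $y^{(k)}\to\Phi_J(\theta_0)$. Since $\Theta$ is bounded, a subsequence converges in $\overline{R_J}$. Its limit lies in $R_J$ because $\Phi_J(\theta_0)$ is not bad. The limiting parameter $\theta$ therefore belongs to $\Theta$ and has $f_\theta\not\equiv0$. By continuity, $f_\theta(t,g(t))=0$ on $J$, and by analyticity on $I$. Hence $\theta\in\mathcal F$. ∎

### A.3 Construction of the Distribution

For each $\theta\in\mathcal F$, write $f_\theta(t,g(t)+u)=u^j\psi_\theta(t,u)$, where $j$ depends on $\theta$ and $\psi_\theta$ is analytic with $\psi_\theta(\cdot,0)\not\equiv0$. Since $\mathcal F$ is finite, there are a nondegenerate compact interval $I_0\subset I$ and $\varepsilon_1>0$ such that no $\psi_\theta$ vanishes on $I_0\times[-\varepsilon_1,\varepsilon_1]$.

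For $\theta_0$ we have $j=1$. One of the two classifiers $h_0=\pm\operatorname{sign}f_{\theta_0}$ therefore satisfies $h_0(t,g(t)+u)=\operatorname{sign}u$ for $t\in I_0$ and $0<|u|\le\varepsilon_1$.

For $h\in\mathcal H$ and $t\in I_0$, put
$$\Delta_h(t,\varepsilon)=\tfrac12\big[h(t,g(t)+\varepsilon)-h(t,g(t)-\varepsilon)\big].$$
Fix $\beta>0$ and an integer $m$. We choose $\varepsilon_1>\dots>\varepsilon_m>0$ with the following property for every $h$ and $k$:

$(\ast)$ If $\Delta_h(\cdot,\varepsilon_k)\ne0$ on a set of measure at least $\beta$, then $\Delta_h(\cdot,\varepsilon_i)$ is constant on $I_0$ for every $i<k$.

Suppose $\varepsilon_1,\dots,\varepsilon_{k-1}$ are chosen. Let $W$ be the set of parameters whose output has no zero on the compact curves $u=g(t)\pm\varepsilon_i$, for $t\in I_0$ and $i<k$. This set is open and contains $\mathcal F$. For parameters in $W$, the conclusion of $(\ast)$ holds.

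If no choice of $\varepsilon_k$ worked, there would be parameters outside $W$ and scales tending to zero for which $\Delta_h\ne0$ on measure at least $\beta$. By (O1), these sets contain intervals whose lengths are bounded below. Along a subsequence they contain a common open interval $J$. Wherever $\Delta_h(t,\varepsilon)\ne0$, the output is not identically zero on the vertical line through $t$, and it has a zero within $\varepsilon$ of $g(t)$. Lemma A.2 then gives a subsequence converging to a point of $\mathcal F\subset W$. This is impossible because $W$ is open, so the scales can be chosen.

Take $t_*$ and $\rho>0$ with $[t_*-2\rho,t_*+2\rho]\subseteq I_0$. Let $S,V$ be uniform signs, let $\zeta$ be uniform on $[-1,1]$, and let $i$ be uniform on $\{1,\dots,m\}$, all independent. Set
$$T=t_*+\rho(S+\delta\zeta),\qquad U=g(T)+V\varepsilon_i .$$
Then $h_0(T,U)=V$, and $\mathbb E[SVh(T,U)]=\mathbb E[S\Delta_h(T,\varepsilon_i)]$ for every $h$.

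Let $k$ be the largest index at which the hypothesis of $(\ast)$ holds for $h$, with $k=0$ if there is none. The indices below $k$ contribute zero, since $\Delta_h$ is constant at those scales and $\mathbb ES=0$. The index $k$ contributes at most $1/m$. At the remaining scales, $\Delta_h$ is supported on measure less than $\beta$, while $T$ has density at most $1/(2\rho\delta)$. Hence
$$\big|\mathbb E[SVh(T,U)]\big|\le\frac1m+\frac{\beta}{2\rho\delta}.$$
The number $\rho$ does not depend on $m$ or $\beta$, so the right side can be made at most $\gamma$. Finally, replace $t$ by $(t-t_*)/\rho$. This affine change preserves $\mathcal H$ and gives $|T-S|\le\delta$. ∎

## Appendix B. Sobolev Functions Have Finite Wedge Variation

The main estimate below is the case $k=0$ of the embedding theorem of Mao, Siegel and Xu [12, Theorem 1]. We repeat their Radon transform argument because we need uniform approximation on all of $\mathbb R^d$.

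**Lemma B.1.** *Every continuous $f\in W^{(d+1)/2}$ supported in $[-1,1]^d$ satisfies $\|f\|_{(d)}\le C_d\|f\|_{W^{(d+1)/2}}$.*

*Proof.* Put $s=(d+1)/2$. All constants below depend only on $d$. For a real Schwartz function $g$, Fourier inversion in polar coordinates gives
$$g(x)=\int_{S^{d-1}}g_\nu(\nu\cdot x)\,d\nu,\qquad g_\nu(t)=\frac1{2(2\pi)^d}\int_{\mathbb R}|\rho|^{d-1}\hat g(\rho\nu)e^{i\rho t}\,d\rho .$$
By Plancherel's theorem,
$$\int_{S^{d-1}}\|g_\nu'\|_{L^2}^2\,d\nu=C\int_{\mathbb R^d}|\xi|^{d+1}|\hat g(\xi)|^2\,d\xi\le C\|g\|_{W^s}^2 .$$

On $[-\sqrt d,\sqrt d]$, the function $g_\nu-g_\nu(0)$ is a uniform limit of combinations of a constant and indicators of half-lines, of weight at most
$$2\int_{-\sqrt d}^{\sqrt d}|g_\nu'|\le C\|g_\nu'\|_{L^2}.$$
Riemann sums in $\nu$ converge uniformly on the cube. Also $|g(0)|\le C\|g\|_{W^s}$, because $s>d/2$. On the cube, $g$ is therefore a uniform limit of combinations of half-space indicators of weight at most $C\|g\|_{W^s}$.

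Multiplying by the indicator of the cube and applying Lemma 2.4 gives $\|\mathbf 1_{[-1,1]^d}\,g\|_{(d)}\le C\|g\|_{W^s}$. Finally, approximate $f$ by Schwartz functions in $W^s$. The convergence is also uniform, and $f=\mathbf 1_{[-1,1]^d}f$, so the bound passes to $f$. ∎
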